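# Exact optimality conditions without constraint qualifications in analytic convex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual multiplier rules of convex vector semi-infinite optimization need a constraint qualification, and they describe the weakly and properly efficient points but not the efficient ones. We remove both restrictions for real analytic convex data on a compact semialgebraic index set of any dimension. For problems in $n$ variables, we define Karush-Kuhn-Tucker conditions of order $k$, which use derivatives of order at most $k+1$ at no more than $2n$ active indices. For each analytic problem, one finite order characterizes the three kinds of solutions throughout any given bounded set. If finitely many indices are active, the cone of feasible directions is semialgebraic, and we determine which normal cones occur. They are polyhedral for index sets of dimension one and semidefinitely representable in dimension two, but not always in dimension three. For merely smooth data, derivatives at the active indices cannot decide efficiency.

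## 1 Introduction

This paper concerns the vector semi-infinite optimization (SIO) problem

$$P:\quad \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le 0,\ t\in T. \tag{1}$$

Here $f_i$ and $g_t$ are finite convex functions on $\mathbb R^n$, the space $T$ is compact Hausdorff, and $g(t,x):=g_t(x)$ is jointly continuous. The feasible set $X$ is assumed to be non-empty, and $p=1$ is allowed.

The constraints are called *smooth* (*analytic*) when $T$ is a compact semialgebraic subset of a Euclidean space and $g$ is $\mathcal C^\infty$ (real analytic) on an open set containing $T\times\mathbb R^n$. If $f$ has the same regularity, we call $P$ smooth (analytic). Convexity is always understood.

For vectors, $y\leqq z$ and $y<z$ are componentwise inequalities, while $y\le z$ means $y\leqq z$ and $y\ne z$. The set $X_E$ of *efficient* points consists of those $\overline x\in X$ for which no $x\in X$ satisfies $f(x)\le f(\overline x)$. Replacing $\le$ by $<$ defines the set $X_{wE}$ of *weakly efficient* points. The set $X_{pE}$ of *properly efficient* points consists, by Geoffrion's theorem, of the minimizers over $X$ of the functions $\lambda^\top f$ with $\lambda>0_p$.

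With $\overline x\in X$ we associate the active indices $T(\overline x):=\{t\in T:g_t(\overline x)=0\}$, the *active cone* and the *cone of feasible directions*,

$$A(\overline x):=\operatorname{cone}\bigcup_{t\in T(\overline x)}\partial g_t(\overline x),\qquad D(X;\overline x):=\mathbb R_+(X-\overline x).$$

The negative polar $D(X;\overline x)^-$ is the normal cone to $X$ at $\overline x$.

Goberna, Guerra-Vazquez and Todorov [10] looked for tests of membership in $X_{wE}$, $X_E$ and $X_{pE}$ that can be read from the point and the data. Their Karush-Kuhn-Tucker (KKT) conditions characterize $X_{wE}$ and $X_{pE}$ under the locally Farkas-Minkowski constraint qualification (LFMCQ), $A(\overline x)=D(X;\overline x)^-$. Without a constraint qualification (CQ), their tests involve $D(X;\overline x)$, which is not expressed through the data. For $X_E$ they give a cone condition that is sufficient but not necessary (see Example 10). Goberna and Kanzi [11] treat more general data, again under qualifications.

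Several CQ-free theories exist. For finite $T$, efficiency was characterized through directions of constancy in [1]. Facial reduction [5], [15] applies to conic problems, and sequences of weights describe efficiency in the objective space [7]. Sequential multiplier rules [12] and normal cone formulas for suprema [6] apply to very general convex data, but they are not conditions on finitely many derivatives. For scalar SIO, the criteria of [2] assume a uniform mean value property. The closest antecedent is the method of immobile indices of Kostyukova, Tchemisova and Yermalinskaya, which uses higher derivatives in $t$ when $T$ is an interval [14]. The multidimensional versions known to us, such as [13], impose further hypotheses on those indices.

We prove the following for analytic problems, with no CQ and no restriction on $\dim T$.

1. KKT conditions of one finite order characterize $X_{wE}$, $X_E$ and $X_{pE}$ on any given bounded set (Theorem 15). The active indices may be degenerate and infinite in number. Hence finitely many derivatives certify efficiency for every smooth problem that shares them and keeps the point feasible (Corollary 16).
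2. Finitely many directional derivatives of the $g_t$ describe $D(X;\overline x)$ exactly (Theorem 11). If $\operatorname{int}X\neq\emptyset$, weak and proper efficiency need only one multiplier equation and first derivatives in $x$ (Theorem 17).
3. If $T(\overline x)$ is finite, the possible normal cones are classified by $\dim T$ (Theorem 12). Two is the largest dimension in which they always have a semidefinite representation (Corollary 13). If, in addition, $T$ is a square and the constraints are quadratic in $x$, one explicit semidefinite system decides efficiency (Theorem 14).

To our knowledge, these results are new for $\dim T\ge2$ even when $p=1$. We prove that the orders of differentiation are finite, but we give no general procedure for computing them.

Section 2 collects the tools. Section 3 enlarges the active cone until LFMCQ holds automatically.  Section 4 contains the cone conditions, and Section 5 the KKT conditions and an application to robust linear vector optimization.

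## 2 Preliminaries

We write $\operatorname{conv}Z$ for the convex hull of $Z$ and $\operatorname{cone}Z$ for the convex conical hull of $Z\cup\{0_n\}$. The orthogonal projection onto a linear subspace $L$ is $\pi_L$. Gradients and Hessians are taken with respect to $x$. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality.

By [10, Theorem 25], $\overline x\in X$ belongs to $X_{wE}$ ($X_{pE}$) if and only if

$$\partial(\lambda^\top f)(\overline x)\cap\big(-D(X;\overline x)^-\big)\ne\emptyset\quad\text{for some }\lambda\ge0_p\ (\lambda>0_p). \tag{2}$$

The *enlarged system* at $\overline x$ is obtained by adding to $T$ one isolated point for each constraint $f_i(x)-f_i(\overline x)\le0$. Let $S$ be its solution set. Clearly $\overline x\in X_E$ if and only if $\overline x$ minimizes $\sum_i f_i$ on $S$. By [19, Theorem 27.4], this amounts to

$$\partial\Big(\sum_{i=1}^p f_i\Big)(\overline x)\cap\big(-D(S;\overline x)^-\big)\ne\emptyset. \tag{3}$$

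We use the following published results.

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic maps do not increase dimension, and $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for non-empty semialgebraic $Z$ [3, Chapter 2].

**(F2)** If $\sigma$ is analytic near $\overline t\in T$, where $T$ is compact semialgebraic, and $\sigma>0$ on $T\setminus\{\overline t\}$ near $\overline t$, then $\sigma(t)\ge c\|t-\overline t\|^\ell$ on $T$ near $\overline t$, for some $c>0$ and $\ell\in\mathbb N$. Every point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for positive parameter values [16].

**(F3)** Let $\Phi(w,\eta)$, $0<\eta<1$, be globally subanalytic, that is, first-order definable from polynomials and restrictions of analytic functions to compact boxes. Then there is $k\in\mathbb N$ such that, for each $w$, either $\Phi(w,\eta)=0$ for all small $\eta$ or $|\Phi(w,\eta)|>\eta^k$ for all small $\eta$ ([17, Proposition 5.2]; see also [9]).

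**(F4)** The convex hull of a compact semialgebraic set of dimension at most one is a spectrahedral shadow [21]. The cone of non-negative ternary sextic forms is not [22]. Conical hulls and polar cones of spectrahedral shadows are spectrahedral shadows [18].

**(F5)** A non-negative analytic germ at $0_2$ is a sum of squares of analytic germs [4].

The next lemma is a form of Bautin's finiteness argument (compare [8], [20]). We include its proof.

**Lemma 1** *Let $K$ be a compact subset of a Euclidean space and let $F(w,h)=\sum_\alpha c_\alpha(w)h^\alpha$ be analytic near $K\times\{0\}$. For every sufficiently large $N$ there are $\delta,C>0$ such that, with $M(w):=\sum_{|\alpha|\le N}|c_\alpha(w)|$:*

*(i) For $w\in K$, the function $F(w,\cdot)$ and its Hessian are bounded by $CM(w)$ on $B(0,\delta)$.*

*(ii) If $w_\nu\in K$ and $M(w_\nu)>0$, a subsequence of $F(w_\nu,\cdot)/M(w_\nu)$ converges uniformly on $B(0,\delta)$ to an analytic function that is not identically zero.*

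**Proof:** Fix $\overline w\in K$. Rings of analytic germs are Noetherian, so the ideal generated by the germs of the $c_\alpha$ at $\overline w$ is generated by those with $|\alpha|\le N(\overline w)$. Let $J$ be the ideal that these generate in the local ring at $(\overline w,0)$, and let $\mathfrak m$ be the maximal ideal. Taylor's formula gives $F\in J+\mathfrak m^k$ for every $k$, and Krull's intersection theorem gives $F\in J$. Hence

$$F(w,h)=\sum_{|\alpha|\le N(\overline w)}c_\alpha(w)U_\alpha(w,h),$$

with $U_\alpha$ analytic near $\mathcal N\times\operatorname{cl}B(0,\delta)$ for some compact neighborhood $\mathcal N$ of $\overline w$ and some $\delta>0$. Cover $K$ by finitely many such neighborhoods. Take the least $\delta$, and any $N$ not smaller than the corresponding $N(\overline w)$. Then (i) follows.

For (ii), we may suppose that all $w_\nu$ lie in one $\mathcal N$, that $w_\nu\to w^*$, and that $c_\alpha(w_\nu)/M(w_\nu)\to\gamma_\alpha$ for $|\alpha|\le N$. The quotients converge, with all their derivatives, to $\sum_{|\alpha|\le N(\overline w)}\gamma_\alpha U_\alpha(w^*,\cdot)$. The Taylor coefficients of this limit up to order $N$ are the $\gamma_\alpha$, and $\sum|\gamma_\alpha|=1$. $\square$

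## 3 Constraint qualifications

The active cone loses the directions of gradients that tend to zero. We recover them by normalizing, and we record how fast they vanish.

**Definition 2** *Let $\overline x\in X$ and let $L$ be a subspace of $\mathbb R^n$. A unit vector $v\in L$ is a limiting active gradient relative to $L$ if there are $t_\nu\in T$, $x_\nu\in\overline x+L$ and $\xi_\nu\in\partial g_{t_\nu}(x_\nu)$, with $\rho_\nu:=\|\pi_L\xi_\nu\|>0$, such that*

$$x_\nu\to\overline x,\qquad \frac{\pi_L\xi_\nu}{\rho_\nu}\to v,\qquad \frac{g_{t_\nu}(x_\nu)}{\rho_\nu}\to0. \tag{4}$$

*The set of these vectors is denoted by $W(L)$. For smooth constraints, $v$ has order at most $k$ at $\overline t$ if one can arrange, in addition, that $t_\nu\to\overline t$ and that, for some $c>0$,*

$$\rho_\nu\ge c\,\|(t_\nu-\overline t,\,x_\nu-\overline x)\|^k\qquad(\text{with }0^0:=1). \tag{5}$$

A diagonal argument shows that $W(L)$ is compact. For smooth constraints the $\rho_\nu$ are bounded, so every cluster point of $(t_\nu)$ is an active index. The vectors of order zero are the normalized non-zero projections of the ordinary active gradients.

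**Lemma 3** *For $\overline x\in X$ and any subspace $L$, the following hold:*

*(i) $v^\top d\le0$ for all $v\in W(L)$ and $d\in D(X;\overline x)\cap L$.*

*(ii) If $d\in L$ and $v^\top d<0$ for all $v\in W(L)$, then $d\in D(X;\overline x)$.*

*(iii) If $0_n\notin\operatorname{conv}W(L)$, then $(D(X;\overline x)\cap L)^-=L^\perp+\operatorname{cone}W(L)$.*

**Proof:** (i) For $x\in X\cap(\overline x+L)$ we have $0\ge g_{t_\nu}(x_\nu)+(\pi_L\xi_\nu)^\top(x-x_\nu)$. Divide by $\rho_\nu$ and pass to the limit.

(ii) Otherwise, for $x_\nu:=\overline x+d/\nu$ there is $t_\nu$ with $g_{t_\nu}(x_\nu)>0$. Any $\xi_\nu\in\partial g_{t_\nu}(x_\nu)$ satisfies

$$0<g_{t_\nu}(x_\nu)\le g_{t_\nu}(x_\nu)-g_{t_\nu}(\overline x)\le\xi_\nu^\top d/\nu\le\rho_\nu\|d\|/\nu .$$

Along a subsequence, (4) holds for some $v$ with $v^\top d\ge0$. This is a contradiction.

(iii) The inclusion $\supset$ is (i). By separation, some $d_0\in L$ satisfies $v^\top d_0<0$ on $W(L)$. If $d\in L\cap W(L)^-$, then (ii) gives $d+\theta d_0\in D(X;\overline x)$ for all $\theta>0$. Now take polars, noting that $\operatorname{cone}W(L)$ is closed because $W(L)$ is compact and $0_n\notin\operatorname{conv}W(L)$. $\square$

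**Lemma 4** *For smooth constraints, whether $v$ has order at most $k$ at $\overline t$ depends on $g$ only through its derivatives of order at most $k+1$ at $(\overline t,\overline x)$. For fixed $T$, it is a semialgebraic condition on these derivatives, $\overline t$, $\pi_L$ and $v$.*

**Proof:** Put $z=(t,x)$ and $\overline z=(\overline t,\overline x)$. Changing $g$ while keeping those derivatives changes $g$ and $\nabla g$ by $O(\|z-\overline z\|^{k+1})$. Along a sequence satisfying (5), this is $o(\rho_\nu)$, so (4) and (5) persist with a smaller $c$. We may therefore replace $g$ by its Taylor polynomial in these two conditions, and apply (F1). $\square$

**Lemma 5** *Let $P$ be analytic and let $B\subset\mathbb R^n$ be bounded. There is $k\in\mathbb N$ such that, for all $\overline x\in X\cap B$ and all subspaces $L$, every limiting active gradient has order at most $k$. This holds for both the original and the enlarged system.*

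**Proof:** We may take $B$ to be a closed ball. Extend $g$ to the $p$ added indices by the functions $f_i$, and let $T$ include these indices for the rest of the proof. For $t$ near an active index $\overline t$, the value of the constraint at $z=(t,x)$ is then $g(z)-g(\overline z)$, where $\overline z=(\overline t,\overline x)$.

Let $w=(\overline z,\pi_L,v)$, with $\overline z\in T\times B$, and put $\rho(z):=\|\pi_L\nabla g(z)\|$. For $0<\eta<1$, let $\Phi(w,\eta)$ be the supremum of $\rho(z)$ over those $z\in T\times(\overline x+L)$ for which

$$\|z-\overline z\|\le\eta,\qquad \|\pi_L\nabla g(z)-\rho(z)v\|\le\eta\rho(z),\qquad |g(z)-g(\overline z)|\le\eta\rho(z), \tag{6}$$

with $\sup\emptyset:=0$. This function is globally subanalytic. Let $k$ be given by (F3).

If $v$ satisfies (4), we may assume that $t_\nu\to\overline t$. Then $\Phi(w,\eta)>0$ for every $\eta$. So, for all small $\eta$, some $z$ satisfies (6) with $\rho(z)>\eta^k\ge\|z-\overline z\|^k$. Letting $\eta\downarrow0$ gives (4) and (5). $\square$

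The scheme in the next definition is that of facial reduction [5], applied to the vectors of Definition 2.

**Definition 6** *A chain for $u\in\mathbb R^n$ at $\overline x$ consists of subspaces $\mathbb R^n=L_0\supset\dots\supset L_r$, finite sets $W_j\subset W(L_j)$ with at most $2n$ elements in total, and multipliers $\mu_{jv}>0$, such that*

$$W_j\neq\emptyset,\qquad\sum_{v\in W_j}\mu_{jv}v=0_n,\qquad L_{j+1}=L_j\cap W_j^\perp\qquad(j<r), \tag{7}$$

$$\pi_{L_r}u=\sum_{v\in W_r}\mu_{rv}v. \tag{8}$$

*We denote by $A^\infty(\overline x)$ the set of vectors that have a chain. For smooth constraints, $A^k(\overline x)$ is the set of those that have a chain in which every vector has order at most $k$. The corresponding sets for the enlarged system are $\widetilde A^\infty(\overline x)$ and $\widetilde A^k(\overline x)$.*

For smooth constraints, taking $r=0$ shows that $A(\overline x)\subset A^0(\overline x)\subset A^1(\overline x)\subset\dots\subset A^\infty(\overline x)$.

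**Theorem 7** *(i) For every problem (1) and every $\overline x\in X$,*

$$A^\infty(\overline x)=D(X;\overline x)^-,\qquad\widetilde A^\infty(\overline x)=D(S;\overline x)^-.$$

*(ii) If $P$ is analytic and $B$ is bounded, there is $k\in\mathbb N$ such that both equalities hold, with $k$ in place of $\infty$, at every $\overline x\in X\cap B$.*

**Proof:** (i) It suffices to treat the original system. Suppose that (7) holds and $X-\overline x\subset L_j$. For $x\in X$ and $v\in W_j$, the numbers $v^\top(x-\overline x)$ are non-positive by Lemma 3(i). A combination of them with positive coefficients is zero, so they all vanish. Thus $X-\overline x\subset L_{j+1}$, and by induction $X-\overline x\subset L_r$. Then (8) and Lemma 3(i) give $u\in D(X;\overline x)^-$.

Conversely, start with $L_0=\mathbb R^n$. As long as $0_n\in\operatorname{conv}W(L_j)$, choose a minimal $W_j\subset W(L_j)$ with $0_n\in\operatorname{conv}W_j$, and define $L_{j+1}$ by (7). By minimality, the multipliers are positive and $W_j$ is affinely independent. Hence $W_j$ spans a space of dimension $|W_j|-1\ge1$, and

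$$|W_j|\le2(\dim L_j-\dim L_{j+1}).$$

The process stops at some $L_r$, which contains $D(X;\overline x)$ by the first paragraph. Lemma 3(iii) and Carathéodory's theorem yield (8), with $|W_r|\le\dim L_r$, for every $u\in D(X;\overline x)^-$. At most $2n$ vectors have been used.

(ii) Combine (i) with Lemma 5. $\square$

Analyticity cannot be weakened to smoothness, whatever form a derivative test takes.

**Example 8** *Let $n=1$, $T=[0,1]$, $f(x)=(x,x)$, and $\theta(t)=e^{-1/t^2}$ with $\theta(0)=0$. Consider*

$$g_t(x)=-\theta(t)(x+t),\qquad \widehat g_t(x)=-\theta(t)\,t .$$

*The feasible sets are $\mathbb R_+$ and $\mathbb R$. At $\overline x=0$, the only active index of either system is $0$, and all derivatives of $g$ and $\widehat g$ vanish at $(0,0)$. Yet $\overline x$ is properly efficient for the first problem and is not weakly efficient for the second. Taking $\theta(t)=t^{k+2}$ instead shows, by Lemma 4, that no order $k$ serves all analytic problems.*

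Once the affine hull of $X$ is known, analytic constraints can be replaced by their linearizations at $\overline x$. Put

$$L:=\operatorname{span}(X-\overline x),\qquad\sigma(t):=-g_t(\overline x),\qquad a(t):=\pi_L\nabla g_t(\overline x).$$

Let $V(\overline x)$ be the set of limits of $a(t_\nu)/\|a(t_\nu)\|$ along sequences in $T$ with $a(t_\nu)\ne0_n$ and $\sigma(t_\nu)/\|a(t_\nu)\|\to0$.

**Theorem 9** *If the constraints are analytic and $\overline x\in X$, then $V(\overline x)$ is compact, $0_n\notin\operatorname{conv}V(\overline x)$, and*

$$D(X;\overline x)^-=L^\perp+\operatorname{cone}V(\overline x). \tag{9}$$

**Proof:** The case $L=\{0_n\}$ is trivial, so we exclude it. Apply Lemma 1 to $F(t,h):=g_t(\overline x+h)$, $h\in L$. Choose $e$ in the relative interior of $X-\overline x$ with $\|e\|<\delta$. We claim that, for some $c>0$,

$$F(t,e)\le-cM(t)\quad\text{for all }t\in T. \tag{10}$$

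If not, Lemma 1(ii) provides a non-zero convex analytic function $G$ on $B(0,\delta)\cap L$ with $G(e)=0$ and $G\le0$ near $e$. A convex function is constant near a local maximizer, so $G$ vanishes identically. This contradiction proves (10), which says that the constraints divided by $M(t)$ satisfy a uniform Slater condition on $\overline x+L$.

Let $Y:=\{h\in L:a(t)^\top h\le\sigma(t)\ \forall t\in T\}$. By convexity, $X-\overline x\subset Y$. Take $h\in Y$ and $\theta>0$. For small $\varepsilon>0$ we have $\varepsilon h\in Y$, so Lemma 1(i) gives $F(t,\varepsilon h)\le C\varepsilon^2\|h\|^2M(t)$. Convexity and (10) then yield

$$F\big(t,(1-\theta\varepsilon)\varepsilon h+\theta\varepsilon e\big)\le\big(C\varepsilon^2\|h\|^2-c\theta\varepsilon\big)M(t)\le0$$

for all $t$, once $\varepsilon$ is small enough. Thus $(1-\theta\varepsilon)h+\theta e\in D(X;\overline x)$. Letting $\varepsilon\downarrow0$ and then $\theta\downarrow0$, we get $Y\subset\operatorname{cl}D(X;\overline x)$. Therefore $D(X;\overline x)^-=Y^-$.

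For the affine system $a(t)^\top(x-\overline x)-\sigma(t)\le0$, the set $W(L)$ is exactly $V(\overline x)$. Since $e$ is interior to $Y$ in $L$, Lemma 3(i) gives $v^\top e<0$ for all $v\in V(\overline x)$. So $0_n\notin\operatorname{conv}V(\overline x)$, and (9) follows from Lemma 3(iii). $\square$

## 4 Cone conditions

According to [10, Theorem 22(i)], if no $\partial f_i(\overline x)$ contains $0_n$, then $\overline x$ is efficient exactly when every feasible direction with all $f_i'(\overline x;d)\le0$ has all $f_i'(\overline x;d)=0$. The condition is sufficient, but it is not necessary.

**Example 10** *Let $f(x)=(x_1+x_2^2,\,-x_2)$ and $g_t(x)=-x_1-t$, $t\in[0,1]$. Then $X=\mathbb R_+\times\mathbb R$, and $0_2$ is efficient because it is the only minimizer of $f_1$ on $X$. Both objective gradients are non-zero at $0_2$. However, $d=(0,1)$ is a feasible direction with $f_1'(0_2;d)=0$ and $f_2'(0_2;d)=-1$.*

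Higher derivatives give an exact condition. For a smooth function $h$, let $h^{(j)}(\overline x;d)$ be the coefficient of $\varepsilon^j$ in the Taylor expansion of $h(\overline x+\varepsilon d)$.

**Theorem 11** *Let $P$ be analytic and let $B$ be bounded. There is $N\in\mathbb N$ such that the following hold for every $\overline x\in X\cap B$:*

*(i) A unit vector $d$ belongs to $D(X;\overline x)$ if and only if there are $\alpha,\beta>0$ with*

$$\alpha g_t(\overline x)+g_t^{(1)}(\overline x;d)+\beta\sum_{j=2}^N\big|g_t^{(j)}(\overline x;d)\big|\le0\quad\text{for all }t\in T. \tag{11}$$

*(ii) $\overline x\notin X_E$ if and only if some unit vector $d$ satisfies (11) for suitable $\alpha,\beta>0$ and, for each $i$,*

$$f_i^{(1)}(\overline x;d)<0\quad\text{or}\quad f_i^{(1)}(\overline x;d)=\dots=f_i^{(N)}(\overline x;d)=0,$$

*with the first alternative occurring at least once.*

**Proof:** (i) Apply Lemma 1, with $w=(t,\overline x,d)$ ranging over the product of $T$, $\operatorname{cl}B$ and the unit sphere, to

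$$F(w,\varepsilon):=g_t(\overline x+\varepsilon d)-g_t(\overline x)-\varepsilon g_t^{(1)}(\overline x;d)\ge0 .$$

Here $M(w)$ is the sum in (11). For each $\varepsilon\in\,]0,\delta[$ there is $c(\varepsilon)>0$ such that

$$c(\varepsilon)M(w)\le F(w,\varepsilon)\le C\varepsilon^2M(w)\quad\text{for all }w. \tag{12}$$

The upper bound follows from Lemma 1(i). If the lower bound failed, Lemma 1(ii) would give a non-zero, non-negative, convex analytic function vanishing at $0$ and at $\varepsilon$. It would vanish on $[0,\varepsilon]$, which is impossible.

If $d\in D(X;\overline x)$, choose $\varepsilon\in\,]0,\delta[$ with $\overline x+\varepsilon d\in X$. Then (12) gives (11) with $\alpha=1/\varepsilon$ and $\beta=c(\varepsilon)/\varepsilon$. Conversely, assume (11) and choose $\varepsilon\in\,]0,\delta[$ with $\varepsilon\alpha\le1$ and $C\varepsilon\le\beta$. By (12), $g_t(\overline x+\varepsilon d)$ is at most $\varepsilon$ times the left-hand side of (11). So $\overline x+\varepsilon d\in X$.

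(ii) Take $N$ large enough for the same argument to apply to each $f_i$. It shows that $f_i(\overline x+\varepsilon d)\le f_i(\overline x)$ for small $\varepsilon>0$ exactly when one of the two alternatives holds. By convexity, the inequality is strict exactly in the first case. Finally, if $x\in X$ dominates $\overline x$, then so does every point of $]\overline x,x]$. $\square$

When only finitely many indices are active, the dependence on $t$ can be truncated too. Write $T(\overline x)=\{t^1,\dots,t^J\}$. By (F2), there are $c>0$ and $\ell\in\mathbb N$ such that

$$\sigma(t)\ge c\|t-t^j\|^\ell\quad\text{for }t\in T\text{ near }t^j,\ j=1,\dots,J. \tag{13}$$

**Theorem 12** *Let $m\ge1$.*

*(i) If the constraints are analytic and $T(\overline x)$ is finite, then $D(X;\overline x)$ is semialgebraic.*

*(ii) The normal cones $D(X;\overline x)^-$ that arise from analytic constraints with $\dim T\le m$ and $T(\overline x)$ finite are exactly the closed cones of the form $\operatorname{cone}Z$, where $Z$ is a compact semialgebraic set of unit vectors with $\dim Z\le m-1$.*

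**Proof:** Near $t^j$, let $\widehat\varphi$ denote the Taylor polynomial of degree $\ell$ of an analytic function $\varphi$ of $t$. By (13), $\varphi-\widehat\varphi=o(\sigma)$ on $T$ as $t\to t^j$, and the difference vanishes at $t^j$.

(i) Theorem 11(i) involves the constraints only. Outside any neighborhood of $T(\overline x)$, inequality (11) holds for large $\alpha$. So it suffices to require (11) on some neighborhood in $T$ of each $t^j$. There, replacing every function of $t$ by its Taylor polynomial changes the left-hand side by $o(\sigma)$. This error is absorbed, in either direction, by increasing $\alpha$ and shrinking the neighborhood. The resulting inequalities are semialgebraic in $(t,d,\alpha,\beta)$, so (F1) applies.

(ii) Put $b(t):=(\sigma(t),a(t))$. A sequence defining an element of $V(\overline x)$ has $\sigma(t_\nu)\to0$, so a subsequence converges to some $t^j$. Therefore $v\in V(\overline x)$ if and only if $b(t_\nu)/\|b(t_\nu)\|\to(0,v)$ along a sequence in $T$ that converges to some $t^j$. Since $b-\widehat b=o(\|b\|)$, we may replace $b$ by $\widehat b$ here.

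Let $\Gamma_j$ be the graph of $\widehat b/\|\widehat b\|$ over $\{t\in T:0<\|t-t^j\|<\eta\}$, with $\eta$ small. It is semialgebraic, of dimension at most $m$. The set $V(\overline x)$ is the union of the finitely many vectors $a(t^j)/\|a(t^j)\|$ with $a(t^j)\neq0_n$ and the sets

$$\{v:(t^j,0,v)\in\operatorname{cl}\Gamma_j\setminus\Gamma_j\}.$$

By (F1), it is semialgebraic of dimension at most $m-1$. In view of (9), we obtain $Z$ by adding to $V(\overline x)$ an orthonormal basis of $L^\perp$ and its opposite.

Conversely, given $Z$, put

$$T:=\{0_n\}\cup\{sv:s\in[0,1],\ v\in Z\},\qquad g_t(x):=t^\top x-\|t\|^2 .$$

Then $\dim T\le m$, $T(0_n)=\{0_n\}$ and $X=Z^-$. Hence $D(X;0_n)^-=\operatorname{cl}\operatorname{cone}Z=\operatorname{cone}Z$. $\square$

**Corollary 13** *Suppose that the constraints are analytic and $T(\overline x)$ is finite. Then $D(X;\overline x)^-$ is polyhedral if $\dim T\le1$, and it is a spectrahedral shadow if $\dim T\le2$. For $T=[-1,1]^3$ it need not be a spectrahedral shadow, even if $g$ is polynomial and affine in $x$ and only one index is active.*

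**Proof:** The positive statements follow from Theorem 12(ii) and (F4). For the last one, identify $x\in\mathbb R^{28}$ with a ternary sextic form $q_x$, and let $g_t(x):=-q_x(t)-\|t\|^8$. Then $T(0_{28})=\{0_3\}$. By homogeneity, $X$ is the cone of non-negative sextics. If $X^-=D(X;0_{28})^-$ were a spectrahedral shadow, then $X=X^{--}$ would be one too, contrary to (F4). $\square$

Thus, for analytic $P$ with $T(\overline x)$ finite, condition (2) can be written as a linear system when $\dim T\le1$ and as a semidefinite system when $\dim T\le2$. The same holds for (3), because the enlarged system has only $p$ more indices.

These representations are not constructed explicitly. For quadratic constraints on a square, however, the efficiency test can be written down. Let $P$ be analytic, $T=[0,1]^2$, and $T(\overline x)$ finite, with $\ell$ as in (13). Assume that each $g_t$ is a polynomial of degree at most two in $x$, and put $Q(t):=\frac12\nabla^2g_t$. Let $B_i$ be a matrix whose kernel is the subspace of directions along which $f_i$ is constant.

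Let $I_j:=\{l:t^j_l\in\{0,1\}\}$. At $t^j$ we use coordinates $u_l=\pm(t_l-t^j_l)$, with signs chosen so that $u_l\ge0$ on $T$ for $l\in I_j$. Let $\Sigma_j$ be the set of analytic germs at $t^j$ that agree up to order $\ell$ with a polynomial

$$\sum_{I\subset I_j}s_I(u)\prod_{l\in I}u_l, \tag{14}$$

where each $s_I$ is a sum of squares of polynomials of degree at most $\ell$. Membership in $\Sigma_j$ is a linear condition on positive semidefinite Gram matrices.

**Theorem 14** *Under the assumptions just listed, $\overline x\in X_E$ if and only if no $d\in\mathbb R^n$, $\alpha\in\mathbb R$ and symmetric matrix $H$ satisfy*

$$\begin{pmatrix}\alpha&d^\top\\ d&H\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\alpha\,\mathrm{Id}&B_id\\ (B_id)^\top&-\nabla f_i(\overline x)^\top d\end{pmatrix}\succeq0\ \ (1\le i\le p),\qquad
\sum_{i=1}^p\nabla f_i(\overline x)^\top d\le-1,$$

$$\psi(t):=\alpha\sigma(t)-\nabla g_t(\overline x)^\top d-\operatorname{tr}(Q(t)H)\in\Sigma_j\quad(1\le j\le J).$$

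**Proof:** Suppose that $x\in X$ dominates $\overline x$. Then a positive multiple $d$ of $x-\overline x$ satisfies the linear inequality, and $\nabla f_i(\overline x)^\top d\le0$ for all $i$. If equality holds for some $i$, then $f_i$ is constant on $[\overline x,x]$. By analyticity it is constant on the whole line, so $B_id=0$. Hence the matrix inequalities hold for all large $\alpha$, with $H:=dd^\top/\alpha$.

For large $\alpha$ we also have $\psi(t)=-\alpha g_t(\overline x+d/\alpha)\ge0$ on $T$. Substitute $u_l=v_l^2$ for $l\in I_j$, and $u_l=v_l$ otherwise. By (F5), the resulting germ is a sum of squares $\sum_\kappa q_\kappa(v)^2$. Split each germ by parity as $q_\kappa=\sum_{I\subset I_j}q_{\kappa I}(u)\prod_{l\in I}v_l$. Averaging over the signs of the $v_l$, $l\in I_j$, removes the mixed products and gives

$$\psi=\sum_{I\subset I_j}\Big(\sum_\kappa q_{\kappa I}^2\Big)\prod_{l\in I}u_l .$$

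Truncating the $q_{\kappa I}$ at degree $\ell$ shows that $\psi\in\Sigma_j$.

Conversely, let $(d,\alpha,H)$ solve the system. The polynomial (14) is non-negative on $T$, so (13) gives $\psi\ge-\sigma$ on $T$ near each $t^j$. For $\gamma\ge\alpha+1$ we have $H\succeq dd^\top/\gamma$. Since $Q(t)\succeq0$,

$$\gamma\,g_t(\overline x+d/\gamma)\le-(\gamma-\alpha)\sigma(t)-\psi(t).$$

The right-hand side is non-positive near the active indices, and on all of $T$ when $\gamma$ is large. So $d\in D(X;\overline x)$. For each $i$, the matrix inequality forces $\nabla f_i(\overline x)^\top d<0$ or $B_id=0$, and the first case occurs at least once. Thus $\overline x+\varepsilon d$ is feasible and dominates $\overline x$ for small $\varepsilon>0$. $\square$

## 5 KKT conditions

For $k\in\{0,1,2,\dots,\infty\}$, with $P$ smooth when $k$ is finite, we define the *KKT conditions of order $k$* at $\overline x\in X$:

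$$\begin{aligned}
(\mathrm{KKT}^k_{wE})\qquad&\partial(\lambda^\top f)(\overline x)\cap(-A^k(\overline x))\ne\emptyset\ \text{ for some }\lambda\ge0_p,\\
(\mathrm{KKT}^k_{pE})\qquad&\partial(\lambda^\top f)(\overline x)\cap(-A^k(\overline x))\ne\emptyset\ \text{ for some }\lambda>0_p,\\
(\mathrm{KKT}^k_{E})\qquad&\partial(f_1+\dots+f_p)(\overline x)\cap(-\widetilde A^k(\overline x))\ne\emptyset .
\end{aligned}$$

For smooth $P$, the conditions of [10, Theorem 27] are the first two with $k=0$ and chains of length $r=0$. By Lemma 4, each condition of finite order $k$ asks for at most $2n$ active indices at which the derivatives of order at most $k+1$, together with those of $f$, satisfy a semialgebraic relation. That relation depends only on $n$, $p$, $k$ and $T$.

**Theorem 15** *Let $\ast$ stand for $wE$, $E$ or $pE$, and let $\overline x\in X$.*

*(i) For every problem (1), $\overline x\in X_\ast$ if and only if $(\mathrm{KKT}^\infty_\ast)$ holds.*

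*(ii) If $P$ is smooth and $(\mathrm{KKT}^k_\ast)$ holds for some finite $k$, then $\overline x\in X_\ast$.*

*(iii) If $P$ is analytic and $B$ is bounded, there is a finite $k$ such that, for all three choices of $\ast$,*

$$X_\ast\cap B=\{\overline x\in X\cap B:(\mathrm{KKT}^k_\ast)\text{ holds at }\overline x\}.$$

**Proof:** Inserting Theorem 7(i) in (2) and (3) gives (i). Statement (ii) follows because $A^k(\overline x)\subset A^\infty(\overline x)$ and $\widetilde A^k(\overline x)\subset\widetilde A^\infty(\overline x)$. Statement (iii) follows from Theorem 7(ii). $\square$

**Corollary 16** *Let $P$ be analytic, let $B$ be bounded, and let $k$ be as in Theorem 15(iii). For each $\overline x\in X_E\cap B$ there are at most $2n$ active indices $t^j$ with the following property. Suppose that $\widehat P$ is a smooth problem with index set $T$, that $\overline x$ is feasible for $\widehat P$, and that the derivatives of order at most $k+1$ of its data agree with those of $f$ at $\overline x$ and of $g$ at each $(t^j,\overline x)$. Then $\overline x$ is efficient for $\widehat P$. The same holds for weak and for proper efficiency.*

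**Proof:** Take the indices in $T$ used by a chain of order $k$. By Lemma 4, the same chain is valid for $\widehat P$. Apply Theorem 15(ii). $\square$

No isolatedness of $\overline x$ is needed here, but convexity is. Indeed, $0_2$ minimizes $x_1^2$ and does not minimize $x_1^2-x_2^{2k+2}$.

When $X$ has interior points, one equation suffices for weak and proper efficiency, and $f$ may be non-smooth.

**Theorem 17** *Assume that the constraints are analytic and $\operatorname{int}X\ne\emptyset$. A point $\overline x\in X$ belongs to $X_{wE}$ ($X_{pE}$) if and only if there are $\lambda\ge0_p$ ($\lambda>0_p$), $\xi\in\partial(\lambda^\top f)(\overline x)$, and at most $n$ analytic arcs $\tau_j:[0,1]\to T$, with integers $k_j\ge0$ and multipliers $\mu_j>0$, such that*

$$g(\tau_j(s),\overline x)=o(s^{k_j}),\qquad\nabla g(\tau_j(s),\overline x)=O(s^{k_j})\qquad\text{as }s\downarrow0, \tag{15}$$

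$$\xi+\sum_j\mu_j\,\frac{d^{k_j}}{ds^{k_j}}\Big|_{s=0}\nabla g(\tau_j(s),\overline x)=0_n. \tag{16}$$

**Proof:** Here $L=\mathbb R^n$, so $D(X;\overline x)^-=\operatorname{cone}V(\overline x)$ by Theorem 9. Under (15), each derivative in (16) is zero or a positive multiple of an element of $V(\overline x)$. Sufficiency thus follows from (2).

For necessity, by (2) and Carathéodory's theorem, it suffices to obtain each $v\in V(\overline x)$ in this way. Let $b=(\sigma,a)$ as before. The set of pairs $(t,y)$ with $t\in T$, $b(t)\ne0$ and $y=b(t)/\|b(t)\|$ is semianalytic. Its closure contains $(\overline t,(0,v))$ for some $\overline t$. By (F2), there is an analytic arc $\tau$ in $T$ along which $b(\tau(s))\neq0$ for $s>0$ and $b/\|b\|\to(0,v)$. The leading term of $b(\tau(s))$ is therefore $cs^k(0,v)$, with $c>0$. This gives (15), and the $k$-th derivative of $\nabla g(\tau(s),\overline x)$ at $0$ is $k!\,c\,v$. $\square$

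**Example 18** *Let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. In Example 10, the enlarged system at $0_2$ has the active gradients $e_1$, from $f_1$, and $-e_1$, from $g_0$. They give $L_1=\mathbb Re_2$. On this line $f_1=x_2^2$, so $e_2$ is a limiting active gradient of order at most one. Since $-\pi_{L_1}\nabla(f_1+f_2)(0_2)=e_2$, condition $(\mathrm{KKT}^1_E)$ holds, although $0_2\notin X_{pE}$.*

*In [10, Example 20], where $g_t(x)=tx_1^2-t(1-t)+(1-t)(x_2^2+x_2)$, $t\in[0,1]$, all four CQs of that paper fail at $0_2$. The index $t=1$ supplies $\pm e_1$, of order at most one, and $t=0$ supplies $e_2$, of order zero. Hence $A^1(0_2)=\mathbb R\times\mathbb R_+=D(X;0_2)^-$.*

**Example 19** *The robust counterpart considered in [10] has objectives $f_i(x)=\max_{c\in\mathcal U_i}c^\top x$ and constraints $a^\top x\ge b$, $(a,b)\in\mathcal V$. Let the sets $\mathcal U_i$ and $\mathcal V$ be non-empty, compact and semialgebraic. A feasible point $\overline x$ is (weakly, properly) efficient exactly when $(\overline x,f(\overline x))$ is so for*

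$$\text{"min"}\ (y_1,\dots,y_p)\quad\text{s.t.}\quad c^\top x\le y_i\ \ (c\in\mathcal U_i,\ 1\le i\le p),\qquad a^\top x\ge b\ \ ((a,b)\in\mathcal V).$$

*This problem is analytic, with the disjoint union of the uncertainty sets as index set. So Theorem 15(iii) characterizes all three kinds of robust solutions on bounded sets by KKT conditions of finite order, with no CQ.*
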